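# Counting quantized ReLU networks with Farey fractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Milanta compared the number of quantized ReLU networks $\mathbb R\to\mathbb R$ with the number of functions they realize, as the depth, the width or the connectivity grows. We give a short, self-contained proof of these scaling laws. The three substantial lower bounds all come from one elementary fact: there are at least $n^2/6$ fractions in $(0,1]$ with denominator at most $n$. The argument also settles the case left open by Milanta: networks of depth $4$ and width $W$ realize $2^{\Theta(W^2)}$ functions. The results hold for every fixed nonzero base-2 quantization, except that the depth law is false for width one with parameters in $\{-1,0,1\}$.

## 1 Notation

The number of elements of a set $A$ is $\#A$, and logarithms are in base 2. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on every quantity that is held fixed. We write $\rho(x)=\max\{x,0\}$. A *breakpoint* of a continuous piecewise-linear function is a point where its slope changes.

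### 1.1 Neural networks

**Definition 1** (Network and realization). A network $\Phi$ of *depth* $\mathcal L(\Phi)=L$ consists of a *layout* $(D_0,\dots,D_L)$ of positive integers and of affine maps $A_\ell:\mathbb R^{D_{\ell-1}}\to\mathbb R^{D_\ell}$, $1\le\ell\le L$. Its *parameters* are the weights and biases of these maps. Its *width* $\mathcal W(\Phi)$ is $\max_\ell D_\ell$, and its *connectivity* $\mathcal M(\Phi)$ is the number of nonzero parameters. It *realizes* the function
$$A_L\circ\rho\circ A_{L-1}\circ\dots\circ\rho\circ A_1,$$
with $\rho$ applied to each coordinate.

As in the proofs of [1], input and output are scalar throughout: $D_0=D_L=1$.

## 2 Introduction

Very different ReLU networks can realize the same function. Milanta [1] proposed to measure this redundancy by restricting the parameters to a finite set and comparing the number of networks with the number of functions. The hard part is to exhibit many different functions, and [1] has three separate constructions for this.

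- At depth 3, the breakpoints are fractions $p/q$, counted by a quoted result from number theory.
- At depth 5, quadratically many truncated hat functions are shown to be linearly independent. They are computed with the help of a three-layer auxiliary network, and packed into few nodes by an identity that exchanges $\rho$ with a sum.
- For bounded connectivity, a skeleton network produces the breakpoints $5^i/(2^j3^k)$. It needs the weights $2$, $3$ and $5$.

We show that the first idea is enough for all three tasks. A node $\rho(qx-p)$ gives one breakpoint with denominator $q$. If the constant $p$ is replaced by a staircase with integer levels, the same node can give one such breakpoint on each step. For example, $S(x)=1+\rho(7x-3)-\rho(7x-4)$ equals $1$ near $1/3$ and $2$ near $2/3$, so $\rho(3x-S(x))$ breaks at both points. With one node for each denominator $q\le n$, we can switch about $n^2/12$ breakpoints on and off independently.

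This replaces the whole depth-5 construction. A staircase costs only one layer, so it also works at depth 4, where [1] left the question open. For bounded connectivity we simply reuse the depth-3 functions. The count of fractions takes a few lines, and no outside result is needed.

Several ingredients are not new. Our upper bounds and the binary expansion in Appendix A are condensed from [1], and the count of sparse networks goes back to the encoding in [2]. Copying nodes to simulate integer weights appears in [1] and [3]. Letting one node serve many disjoint intervals is used in [1] and, with real weights, by Daubechies et al. [4, Section 3]; it is akin to the multiplexing of Baldi and Vershynin [5]. The closest other work is by Ou and Bölcskei [6, Section 6], who determine the metric entropy of quantized networks up to constants. That finer question takes a long proof, and their lower bounds concern deep networks (the basic one, their Theorem 2.1, assumes width and depth at least 60).

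## 3 Problem

Fix integers $a,b$ with $a+b\ge0$. This is exactly the condition under which the quantization
$$\mathbb Q_a^b=\{2^{-b}N: N\in\mathbb Z,\ |N|\le 2^{a+b+1}-1\}$$
contains a nonzero number. Put $\delta=2^{-b}$ and $s=\#\mathbb Q_a^b\ge3$.

**Definition 2** (Families of networks and functions). Among the networks with parameters in $\mathbb Q_a^b$, let $\mathcal N(L,W)$ consist of those with depth at most $L$ and width at most $W$. Let $\mathcal F(L,W)$ be the set of their realizations.

Clearly $\#\mathcal F\le\#\mathcal N$. Following [1], we speak of *degeneration* when $\log\#\mathcal F$ is of smaller order than $\log\#\mathcal N$.

Two observations will be used repeatedly.

**Breakpoints do not cancel.** If all $q_i>0$, then
$$\text{the breakpoints of }\ \sum_i\rho(q_ix-p_i)\ \text{ are exactly the points }p_i/q_i,\tag{1}$$
because the slope of every summand jumps upwards.

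**Ternary parameters suffice.** Call a network *plain* if its parameters lie in $\{-1,0,1\}$ and all biases after the first layer are zero. Multiply every parameter of a plain network of depth $L$ by $\delta$. The parameters now lie in $\mathbb Q_a^b$, and since $\rho(\delta y)=\delta\rho(y)$, the realization is multiplied by $\delta^L$. For a lower bound it is therefore enough to find many plain networks of a common depth with different realizations.

## 4 Main result

The following are Theorems 1–3 of [1], with depth 4 added. They are proved in Appendices A–C.

### 4.1 Fixing the width

**Theorem 1** (Scaling of depth). *Fix $W\ge1$, with $(a,b,W)\neq(0,0,1)$. As $L\to\infty$, both $\log\#\mathcal N(L,W)$ and $\log\#\mathcal F(L,W)$ are in $\Theta(L)$.*

The exception is not listed in [1], whose proof uses the weight 2. It cannot be removed, as we show at the end of Appendix A.

### 4.2 Fixing the depth

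**Theorem 2** (Scaling of width). *Fix $L\ge2$. As $W\to\infty$:*

| | $\log\#\mathcal N(L,W)$ | $\log\#\mathcal F(L,W)$ |
|---|---|---|
| $L=2$ | $\Theta(W)$ | $\Theta(\log W)$ |
| $L=3$ | $\Theta(W^2)$ | $\Theta(W\log W)$ |
| $L\ge4$ | $\Theta(W^2)$ | $\Theta(W^2)$ |

### 4.3 Scaling with the connectivity

Isolated nodes cost no connectivity. As in [1], they must be excluded to keep the number of networks finite.

**Definition 3** (Bounded connectivity). Let $\mathcal N(M)$ consist of the networks with parameters in $\mathbb Q_a^b$ and connectivity at most $M$ in which every hidden node has a nonzero bias, incoming weight or outgoing weight. Let $\mathcal F(M)$ be the set of their realizations.

**Theorem 3** (Scaling of connectivity). *As $M\to\infty$, both $\log\#\mathcal N(M)$ and $\log\#\mathcal F(M)$ are in $\Theta(M\log M)$.*

The networks in our lower bound have connected graphs, so the theorem also holds if connectedness is required. The proof in [1] assumes $a\ge2$, which is not needed here.

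## 5 Conclusion

For scalar ReLU networks with fixed quantization, fixed depth $L\ge2$ and growing width, degeneration occurs exactly when $L$ is 2 or 3. One set of breakpoints explains the lower bounds. Out of the roughly $n^2$ fractions with denominator at most $n$, a network can select any $n$ using depth 3 and width $O(n)$, or using connectivity $O(n)$. At depth 4 and width $O(n)$, it can select any subset of a positive proportion of them. We have made no attempt to optimize the constants.

## A Fixing the width

*Proof of Theorem 1.*

**Step 1: (number of networks)** Let $L\ge2$. There are at most $(W+1)^L$ layouts. The largest one, $(1,W,\dots,W,1)$, has $K=3W+1+(L-2)W(W+1)$ parameters. Hence
$$s^K\le\#\mathcal N(L,W)\le(W+1)^Ls^K.\tag{2}$$
For fixed $W$ this gives $\log\#\mathcal N(L,W)\in\Theta(L)$.

**Step 2: (number of functions)** It remains to find $2^L$ functions. Let $\lambda=\delta$ if $b\ne0$, and $\lambda=2$ if $b=0$. For $\varepsilon\in\{0,1\}^L$, the width-one network with $A_\ell(y)=\lambda y+\delta\varepsilon_\ell$ maps $0$ to
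$$\delta\sum_{\ell=1}^L\varepsilon_\ell\lambda^{L-\ell}.$$
These $2^L$ values are distinct, by uniqueness of finite binary expansions. We have $\lambda\in\mathbb Q_a^b$ unless $a=b=0$. In that case $W\ge2$, and we obtain the factor 2 by keeping two copies of each hidden node. ∎

**The exception $(a,b,W)=(0,0,1)$.** Consider the functions $\min\{\max\{\pm x+u,v\},w\}$ with $u\in\mathbb Z$ and $v\le w$ in $\mathbb Z\cup\{\pm\infty\}$. This class contains the identity. It is preserved by applying $\rho$, and by applying $y\mapsto\alpha y+\beta$ with $\alpha,\beta\in\{-1,0,1\}$. Each layer raises the largest finite value among $|u|,|v|,|w|$ by at most 1. So $\#\mathcal F(L,1)\in O(L^3)$, and the conclusion of Theorem 1 fails.

## B Fixing the depth

*Proof of Theorem 2.* The column for $\mathcal N$ follows from (2). For $\mathcal F$:

- Proposition 1 treats $L=2$.
- Proposition 2 treats $L=3$.
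- Proposition 3 gives the lower bound for $L=4$, and hence for all $L\ge4$. The upper bound is $\#\mathcal F\le\#\mathcal N$. ∎

From now on we describe the networks we construct only on inputs $x\ge0$, since that is where we tell their realizations apart. A first layer holding $m$ copies of $\rho(x)=x$ and $m$ copies of $\rho(1)=1$ will be called the *$m$-fold layer*. After it, a second-layer node of a plain network can compute $\rho(qx-p)$ for any integers with $|p|,|q|\le m$.

Our breakpoints are the Farey fractions
$$R_n=\{p/q:\ p,q\in\mathbb Z,\ 1\le p\le q\le n\},$$
for which we need the following classical estimate.

**Lemma 1.** $\#R_n\ge n^2/6$.

*Proof.* At most $n^2/d^2$ pairs $(p,q)\in\{1,\dots,n\}^2$ have the common divisor $d$, and
$$\sum_{d\ge2}\frac1{d^2}\le\sum_{d\ge2}\Big(\frac1{d-1/2}-\frac1{d+1/2}\Big)=\frac23 .$$
So at least $n^2/3$ pairs are coprime, and at least half of these have $p\le q$. ∎

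**Proposition 1** (Scaling with $L=2$). $\log\#\mathcal F(2,W)\in\Theta(\log W)$.

*Proof.*

**Step 1: (upper bound)** Grouping equal hidden nodes, we can write a depth-2 realization as
$$\theta+\sum_{u,v\in\mathbb Q_a^b}c_{u,v}\,\rho(ux+v),\qquad\theta\in\mathbb Q_a^b .$$
Each $c_{u,v}$ is a multiple of $\delta$ of absolute value at most $W\max\mathbb Q_a^b$, so it has at most $sW$ possible values. Adding the $s^2$ functions of depth 1, we get $\#\mathcal F(2,W)\le s^2+s(sW)^{s^2}$.

**Step 2: (lower bound)** The functions $k\rho(x)$, $1\le k\le W$, are realized by plain networks of depth 2 and width at most $W$. ∎

**Proposition 2** (Scaling with $L=3$). $\log\#\mathcal F(3,W)\in\Theta(W\log W)$.

*Proof.*

**Step 1: (upper bound)** A depth-3 realization has the form $\theta+\sum_{i=1}^Wc_i\,\rho(f_i)$ with $\theta,c_i\in\mathbb Q_a^b$ and $f_i\in\mathcal F(2,W)$. Thus
$$\#\mathcal F(3,W)\le\#\mathcal F(2,W)+s\big(s\,\#\mathcal F(2,W)\big)^W,$$
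which is $2^{O(W\log W)}$ by Proposition 1.

**Step 2: (lower bound)** Let $n\ge6$. For each $n$-element set $P\subseteq R_n$, with its fractions in lowest terms, put
$$g_P(x)=\sum_{p/q\in P}\rho(qx-p).$$
By (1), the set of breakpoints of $g_P$ is $P$. By Lemma 1, the number of these functions is therefore
$$\binom{\#R_n}{n}\ge\Big(\frac{\#R_n}{n}\Big)^n\ge\Big(\frac n6\Big)^n.\tag{3}$$
Starting from the $n$-fold layer, a plain network of depth 3 and width $2n$ realizes $g_P$. Take $n=\lfloor W/2\rfloor$. ∎

**Proposition 3** (Scaling with $L=4$). *For every $n\ge1$ we have $\log\#\mathcal F(4,5n)\ge n^2/12-n$. In particular, $\log\#\mathcal F(4,W)\in\Omega(W^2)$.*

*Proof.*

**Step 1: (available breakpoints)** Let $U$ be the union of the open intervals
$$I_k=\Big(\frac{2k}{2n},\frac{2k+1}{2n}\Big),\qquad0\le k<n,$$
and let $T=R_n\cap U$. At most $2n$ points of $R_n$ are multiples of $1/(2n)$. On the remaining points of $R_n$, the reflection $t\mapsto1-t$ exchanges those inside $U$ with those outside. Hence $\#T\ge n^2/12-n$ by Lemma 1.

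It now suffices to realize, for each $P\subseteq T$, a function $f_P$ whose set of breakpoints in $U$ is $P$.

**Step 2: (staircases)** For $1\le q\le n$ and $0\le k<n$, let
$$c_{q,k}=\begin{cases}\lfloor qk/n\rfloor+1&\text{if }\big(\lfloor qk/n\rfloor+1\big)/q\in P,\\[2pt] \lfloor qk/n\rfloor&\text{otherwise,}\end{cases}$$
and put $c_{q,-1}=0$. Since $q\le n$, we have $|c_{q,k}-c_{q,k-1}|\le2$. Define
$$S_q(x)=\sum_{j=0}^{n-1}(c_{q,j}-c_{q,j-1})\big[\rho(2nx-2j+1)-\rho(2nx-2j)\big],$$
$$f_P(x)=\sum_{q=1}^n\rho\big(qx-S_q(x)\big).$$

**Step 3: (breakpoints of $f_P$)** On $I_k$, the square bracket equals 1 for $j\le k$ and 0 for $j>k$, so $S_q=c_{q,k}$ there. By (1), the breakpoints of $f_P$ in $I_k$ are those numbers $c_{q,k}/q$ that lie in $I_k$.

Each of them belongs to $P$, because in the second case of the definition $c_{q,k}/q\le k/n$ lies outside $I_k$. Conversely, let $p/q\in P\cap I_k$ with $1\le q\le n$. Then $qk/n<p<qk/n+1/2$. So $p=\lfloor qk/n\rfloor+1$, hence $c_{q,k}=p$, and $p/q$ is a breakpoint.

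**Step 4: (the network)** Use the following three hidden layers:

1. the $2n$-fold layer ($4n$ nodes);
2. the nodes $\rho(qx)=qx$ for $1\le q\le n$, and two copies of $\rho(2nx-i)$ for each $-1\le i\le 2n-2$ ($5n$ nodes);
3. the nodes $\rho(qx-S_q(x))$ for $1\le q\le n$, whose sum is the output.

Each $\rho(2nx-i)$ occurs once in $S_q$, with an integer coefficient of absolute value at most 2. Its two copies supply this coefficient with weights in $\{-1,0,1\}$. So the network is plain, of depth 4 and width $5n$, and we obtain $2^{\#T}$ different functions. ∎

## C Scaling with the connectivity

*Proof of Theorem 3.* Combine Propositions 4 and 5 with $\#\mathcal F(M)\le\#\mathcal N(M)$. ∎

**Proposition 4.** $\log\#\mathcal F(M)\in\Omega(M\log M)$.

*Proof.* Let $n=2^r+1$ with $r\ge3$. We realize the functions $g_P$ of Proposition 2 with connectivity at most $15n$.

**Step 1: (all multiples by doubling)** For $y\in\{x,1\}$, let the first layer hold $(y,y)$ and the second $(y,2y)$. From a layer $(y,2y,\dots,my)$ we pass to $(y,2y,\dots,(2m-1)y)$ by copying the old nodes and forming the sums $my+jy$ for $1\le j<m$. After $r$ such steps we reach $(y,2y,\dots,ny)$. This takes
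$$2+\sum_{i=0}^r(2^i+1)=2n+r\le3n$$
nodes, each of which costs at most two nonzero parameters.

**Step 2: (conclusion)** Run Step 1 in parallel for $y=x$ and $y=1$, at a cost of at most $12n$. Each of the $n$ terms $\rho(qx-p)$ of $g_P$ then costs two incoming weights and one outgoing weight. The resulting networks are plain, have a common depth, and have connectivity at most $15n$.

For large $M$, choose the largest $r$ with $15n\le M$. Then $n>M/30$, and (3) gives $\log\#\mathcal F(M)\ge n\log(n/6)\in\Omega(M\log M)$. ∎

**Proposition 5.** $\log\#\mathcal N(M)\in O(M\log M)$.

*Proof.* A network in $\mathcal N(M)$ has at most $2M$ hidden nodes. Its hidden layer sizes form a sequence of positive integers with sum at most $2M$, and there are $4^M$ such sequences. The position of a parameter is an ordered pair of nodes, a bias being a pair of equal nodes. Given the layout, the network is determined by a list of $M$ positions with their values, padded if necessary by entries of value zero, which are ignored. Therefore
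$$\#\mathcal N(M)\le4^M\big(s(2M+2)^2\big)^M=2^{O(M\log M)}.\qquad∎$$
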